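# Approximating the additively smoothed ratio: An exact threshold for independent cascades and a tight exponent for weighted cascades

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization; Vulnerable nodes; Hardness of approximation; Weighted cascade

**Abstract.** A campaign in a social network may reach users whom it harms. Chen, Loukides, Pissis and Chan proposed selecting at most $k$ seeds to maximize the *additively smoothed ratio* (*ASR*) of influenced non-vulnerable users to influenced vulnerable users. In the independent cascade model they obtained the approximation ratio $(1-1/e)/L$, where $L=(\nu+c)/(\sigma+c)$. Here $\nu$ is the number of vulnerable users, $\sigma$ is the expected number of them influenced by an optimal seed-set, and $c$ is the smoothing constant. We determine how far this guarantee can be improved. For arbitrary edge probabilities it is optimal unless P = NP, including its leading constant, for every fixed $\nu$ and $c$ and near every fixed value of $\sigma$. For weighted cascades, in which the probability of an edge is the reciprocal of the in-degree of its head, it can be improved almost quadratically. We give a randomized algorithm with ratio $\Omega(1/(\sqrt L\log^2(2L)))$ on every such directed network, in time polynomial in the network size and $1/c$. Unless P = NP (NP = RP for randomized algorithms), the exponent $1/2$ is optimal, even on acyclic networks.

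## 1. Introduction

In viral marketing, an organization persuades a few users (*seeds*) to adopt a product and relies on them to influence others [2]. Some of the users reached in this way may be *vulnerable*: an advertisement for gambling, for example, may reach people with a gambling problem. Chen et al. [1] proposed evaluating a seed-set $S$ by
$$ASR(S,c)=\frac{\sigma_{\mathcal N}(S)+c}{\sigma_{\mathcal V}(S)+c},$$
where $\sigma_{\mathcal N}(S)$ and $\sigma_{\mathcal V}(S)$ are the expected numbers of influenced non-vulnerable and vulnerable users. Their *ASR*-MAX problem asks for a set $S^*$ of at most $k$ non-vulnerable seeds that maximizes this measure.

Let $\nu$ be the number of vulnerable users, and put
$$L=\frac{\nu+c}{\sigma_{\mathcal V}(S^*)+c}.$$
Chen et al. showed that *ASR*-MAX is NP-hard and that a sandwich algorithm achieves the ratio $(1-1/e)/L$, given an oracle for the spread [1, Lemma 2; see also Theorem 3]. The analysis charges the algorithm for influencing every vulnerable user. The guarantee is therefore weakest when a nearly harmless campaign exists. Their hardness proof uses no vulnerable users, so it does not show whether any dependence on $L$ is necessary.

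**Contribution.** We answer this question for the general model and for the model used in the experiments of [1].

*(1) An exact threshold for independent cascades.* Unless P = NP, no polynomial-time algorithm achieves $(1-1/e+\varepsilon)/L$ (Theorem 1). This holds separately for every fixed $\nu\ge1$ and $c>0$, even if $\sigma_{\mathcal V}(S^*)$ is promised to be close to any prescribed value.

*(2) An algorithm for weighted cascades.* The experiments in [1] give each edge into a node $u$ the probability $1/|n^-(u)|$. For these probabilities, on any directed graph, our randomized *TG* (Truncated Greedy) algorithm achieves $\Omega(1/(\sqrt L\log^2(2L)))$ in time polynomial in the graph size and $1/c$ (Theorem 2). For $c=1$, this improves the worst-case guarantee from order $1/\nu$ to order $1/(\sqrt\nu\log^2\nu)$. The ratio does not depend on $k$ or on the size of the network.

*(3) A matching exponent.* For weighted cascades with $c=1$ and every $\varepsilon>0$, the ratio $\nu^{-1/2+\varepsilon}$ is NP-hard to achieve, even on acyclic graphs (Theorem 3). The reduction uses a recent theorem of Minzer and Zheng [7].

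**Paper organization.** Section 2 fixes notation and states the results we use. Section 3 treats arbitrary edge probabilities. Section 4 presents *TG*, and Section 5 proves that its exponent is optimal. Section 6 compares our results with earlier work, and Section 7 lists open questions.

## 2. Preliminaries

### 2.1. Independent cascade model

Let $G(V,E)$ be a directed graph with $n$ nodes, partitioned into non-vulnerable nodes $\mathcal N$ and vulnerable nodes $\mathcal V$, with $\nu=|\mathcal V|$. We use the live-edge form of the independent cascade (IC) model [2]. Each edge is *live* independently with its given probability. A node $u$ is activated by $S$ if a live path leads from $S$ to $u$, and $P_S(u)$ is the probability of this event. Then $\sigma_{\mathcal N}(S)=\sum_{u\in\mathcal N}P_S(u)$ and $\sigma_{\mathcal V}(S)=\sum_{u\in\mathcal V}P_S(u)$. A seed-set is *feasible* if $S\subseteq\mathcal N$ and $|S|\le k$, where $1\le k\le n$.

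In a *weighted cascade*, each edge into $u$ has probability $1/|n^-(u)|$, where $n^-(u)$ is the set of in-neighbors of $u$. As in [1], we write $f(R|s)=f(R\cup\{s\})-f(R)$.

### 2.2. Hard problems

A *$q$-CSP* consists of $m$ constraints, each on $q$ distinct variables over a finite alphabet. Its *value* is the largest fraction of constraints satisfied by one assignment. We write $d_y$ for the number of constraints containing the variable $y$, so $\sum_y d_y=qm$.

**Proposition 1** ([3]; see [4, Theorem 1.5]). *For every $\gamma\in(0,1)$ there is a $q$ and a polynomial-time map from 3-CNF formulas of size $N$ to $q$-CSPs with alphabet size $2^{O((\log N)^{1-\gamma})}$. Satisfiable formulas yield value $1$, and unsatisfiable formulas yield value at most $2^{-(\log N)^{1-\gamma}}$.*

**Proposition 2** ([5], in the form of [6, Proposition 3.2]). *For every $\eta\in(0,1/e)$, given subsets $A_1,A_2,\dots$ of a universe $U$ and an integer $k_0$, it is NP-hard to distinguish between the following cases: (I) some $k_0$ subsets cover $U$; (II) for every $x\le2$, any $xk_0$ subsets cover at most a fraction $1-e^{-x}+\eta$ of $U$.*

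**Proposition 3** ([7]). *For every $q\ge2$ and $\eta>0$ there are arbitrarily large constants $r$ such that, for $q$-CSPs with alphabet size $r$, it is NP-hard to distinguish value at least $1-\eta$ from value at most $r^{-(q-1-\eta)}$.*

### 2.3. Correlation inequalities

We use two inequalities for finite product probability spaces. By *Harris's inequality* [8], the probability of an intersection of decreasing events is at least the product of their probabilities. By *Reimer's inequality* [9], the probability that two events occur and are certified by disjoint sets of coordinates is at most the product of their probabilities. The events in Reimer's inequality need not be monotone.

## 3. Optimality of the sandwich guarantee

We combine a CSP with a coverage instance. The CSP forces every useful seed-set to influence almost all vulnerable nodes, and the coverage instance independently costs a factor $1-1/e$.

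**Theorem 1.** *Fix an integer $\nu\ge1$ and rationals $c>0$, $\mu\in[0,\nu]$ and $\varepsilon>0$. Consider acyclic IC instances with $\nu$ vulnerable nodes in which every optimal seed-set satisfies*
$$\mu+c\le\sigma_{\mathcal V}(S^*)+c\le(1+\varepsilon)(\mu+c).\tag{1}$$
*Unless P = NP, no polynomial-time algorithm finds, on all these instances, a feasible $S$ with*
$$ASR(S,c)\ge\Big(1-\frac1e+\varepsilon\Big)\cdot\frac{\sigma_{\mathcal V}(S^*)+c}{\nu+c}\cdot ASR(S^*,c).\tag{2}$$
*Unless NP = RP, no randomized polynomial-time algorithm achieves (2) in expectation. Both conclusions also hold for $c=1$, $\mu=0$ and $\nu=\lfloor2^{(\log n)^{1-\gamma}}\rfloor$, for any fixed $\gamma\in(0,1)$.*

**Proof.** Choose a rational $\eta\in(0,1/5]$ with $(1+\eta)^2\le1+\varepsilon$ and
$$\frac{1-1/e+\varepsilon}{1+\eta}>\frac{1-1/e+2\eta}{1-\eta},\tag{3}$$
and put $\beta=\eta c/(\nu+c)$. From one sufficiently large 3-CNF formula, construct a coverage instance by Proposition 2 and a $q$-CSP by Proposition 1. The value of the CSP is $1$ or at most $\beta^{3q+1}$. Let $w_y=d_y/(qm)$.

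*Construction.* Besides the $\nu$ vulnerable nodes, the graph contains:

- a *source* $(C,\alpha,i)$ for every constraint $C$, satisfying assignment $\alpha$ of $C$, and subset $A_i$;
- a *label* $(y,b)$ for every variable $y$ and symbol $b$;
- one *hub*;
- $Q$ *sinks* for every pair $(C,j)$ with $j\in U$.

The source $(C,\alpha,i)$ has edges of probability $1$ to the hub, to the labels $(y,\alpha(y))$ for $y\in C$, and to the sinks of $(C,j)$ for $j\in A_i$. Every vulnerable node has an edge of probability $\mu/\nu$ from the hub and an edge of probability $\beta w_y$ from each label $(y,b)$.

Set $k=mk_0$, and let $B=m|U|Q$ be the number of sinks. Choose a polynomially bounded $Q$ so that the number of other nodes, plus $k+c$, is at most $\beta B$.

For a feasible $S$, let $\tau$ be the fraction of constraints having a source in $S$. Let $\chi\le\tau$ be the fraction of sinks adjacent to sources in $S$. Then
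$$\chi B\le\sigma_{\mathcal N}(S)+c\le(\chi+\beta)B.\tag{4}$$

*Satisfiable formulas.* Take a satisfying assignment and a cover by $k_0$ subsets, and select the corresponding $k_0$ sources of each constraint. This activates every sink and one label per variable. By a union bound, the vulnerable spread is at most $\mu+\beta\nu\le\mu+\eta c$. Hence
$$ASR(S^*,c)\ge\frac{B}{(1+\eta)(\mu+c)}.\tag{5}$$
A set without sources has *ASR* at most $\beta B/c=\eta B/(\nu+c)$, which is smaller. Thus $S^*$ activates the hub, giving the first inequality in (1). The second follows from (4) and (5). A set satisfying (2) therefore has
$$ASR(S,c)\ge\frac{1-1/e+\varepsilon}{1+\eta}\cdot\frac B{\nu+c}.\tag{6}$$

*Unsatisfiable formulas.* For every $x\ge0$, any $xk_0$ subsets cover at most a fraction $1-2/e+x/e+\eta$ of $U$. For $x\le2$ this follows from the tangent to $1-e^{-x}$ at $1$, and for $x>2$ the bound exceeds $1$. Averaging over the constraints gives $\chi\le1-1/e+\eta$ for every feasible $S$.

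Let $\Lambda_y$ be the set of symbols $b$ for which a source in $S$ is adjacent to $(y,b)$. There are two cases.

If $\sum_yw_y|\Lambda_y|\ge\beta^{-2}$, each vulnerable node is activated with probability at least $1-e^{-1/\beta}\ge1-\eta$. By (4),
$$ASR(S,c)\le\frac{1-1/e+2\eta}{1-\eta}\cdot\frac B{\nu+c}.\tag{7}$$

Otherwise, by Markov's inequality, all but a fraction $\beta$ of the constraints satisfy $\sum_{y\in C}|\Lambda_y|\le q\beta^{-3}$, and hence $\prod_{y\in C}|\Lambda_y|\le\beta^{-3q}$. Assign each variable a uniform symbol of $\Lambda_y$, or any symbol if $\Lambda_y$ is empty. The expected fraction of satisfied constraints is at least $(\tau-\beta)\beta^{3q}$, so $\tau\le2\beta$. Now (4) gives $ASR(S,c)\le3\beta B/c=3\eta B/(\nu+c)$, and (7) holds again.

*Conclusion.* Only the edges into vulnerable nodes are random, so *ASR* can be computed exactly. By (3), (6) and (7), running the algorithm within its time bound and evaluating its output decides satisfiability. Since $ASR\le2B/c$, an algorithm achieving (2) in expectation exceeds the bound (7) with probability $\Omega_\varepsilon(c/(\nu+c))$ on satisfiable formulas. Repetition then gives NP = RP.

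For growing $\nu$, apply Proposition 1 with $\gamma/2$, and pad the graph with isolated non-vulnerable nodes until $n$ is a sufficiently large fixed power of $N$. Then $1/\beta=2^{O((\log N)^{1-\gamma})}$, so the construction is polynomial and the required soundness holds for large $N$. Padding nodes contribute only when they are seeds, so (4) is unaffected. □

## 4. The *TG* algorithm for weighted cascades

### 4.1. Truncated spread

Throughout this section we reverse all edges and call the reversed edges *arcs*. The *cluster* $C(x)$ is the set of nodes reachable from $x$ by live arcs. It is the reverse reachable set of [10], and $P_S(x)=\Pr[C(x)\cap S\ne\varnothing]$.

We use only the following property of weighted cascades, which is preserved by deleting nodes. Every node is either a *relay*, with one outgoing arc of probability $1$, or a *branching node*, whose outgoing arcs (possibly none) have probabilities at most $1/2$ and sum at most $1$.

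The *depth* of a path is the number of its arcs that leave branching nodes. Fix an integer $K\ge16$. The cluster $C(x)$ is *shallow* if each of its nodes is reachable from $x$ by a live path of depth at most $K$. The next lemma is a version of Kolmogorov's survival estimate for critical branching processes.

**Lemma 1.** *For every node $x$, the cluster $C(x)$ is shallow with probability at least $1-4/K$.*

**Proof.** Define $b_0=1$ and $b_{j+1}=b_j-b_j^2/4$. Then $1/b_{j+1}\ge1/b_j+1/4$, so $b_j\le4/(j+4)$. We show by induction on $n$ that a live simple path of depth at least $j\ge1$ starts at $x$ with probability at most $b_j$.

If $x$ is a relay, apply the induction hypothesis to its successor in $G-x$. Otherwise, let $p_1,p_2,\dots$ be the probabilities of its arcs. By the induction hypothesis in $G-x$ and Harris's inequality, no such path exists with probability at least
$$\prod_i(1-p_ib_{j-1})\ge\prod_i(1-b_{j-1}/2)^{2p_i}\ge(1-b_{j-1}/2)^2=1-b_j.$$
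The first inequality uses $2p_i\le1$. Taking $j=K+1$ proves the lemma. □

Define the *truncated spread*
$$g_K(R)=\sum_{v\in\mathcal V}\Pr[C(v)\text{ is shallow and meets }R].$$
By Lemma 1,
$$\sigma_{\mathcal V}(R)\le g_K(R)+4\nu/K.\tag{8}$$

***TG* algorithm.** The algorithm accepts the additive loss in (8) and greedily maximizes $\sigma_{\mathcal N}-\lambda g_K$. Hats denote averages over the sampled graphs. The sample size and the bound $J$ are specified in the proof of Theorem 2.

```
Algorithm: TG (Truncated Greedy)
Input: weighted cascade G, sets 𝒩 and 𝒱, parameter k, constant c
Output: subset of 𝒩 of size at most k
1  Sample independent live-edge graphs;  Candidates ← {∅}
2  foreach power of two K with 16 ≤ K ≤ 32·sqrt((ν+c)/c) do
3     foreach λ = 2^j with integer |j| ≤ J do
4        R ← ∅
5        repeat k times
6           s ← a node of 𝒩 maximizing σ̂_𝒩(R|s) − λ·ĝ_K(R|s)
7           if this maximum is positive then R ← R ∪ {s}
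8        Add R to Candidates
9  return the candidate with the largest estimated ASR
```

The analysis rests on the following lemma, which shows that a good greedy step exists as long as the current spread is small.

**Lemma 2.** *For all $R,S\subseteq\mathcal N$ there are weights $a_s\in[0,2]$, $s\in S$, such that*
$$\sum_{s\in S}a_s\,g_K(R|s)\le8K\ln K\cdot\sigma_{\mathcal V}(S)+\frac{4\nu}K,\tag{9}$$
$$\sum_{s\in S}a_s\,\sigma_{\mathcal N}(R|s)\ge\frac{\sigma_{\mathcal N}(S)}{10\ln K}-17\,\sigma_{\mathcal N}(R).\tag{10}$$

We construct the weights in Section 4.2, and prove (9) and (10) in Sections 4.3 and 4.4.

### 4.2. Construction of the weights

Fix $R$ and $S$. For the analysis only, *keep* each live arc leaving a branching node independently with probability $1-1/K$, and keep all arcs leaving relays. Write $x\Rightarrow y$ if a possibly empty path of kept arcs leads from $x$ to $y$, and $x\Rightarrow R$ if this holds for some $y\in R$. Define
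$$M(x,s)=\Pr[x\Rightarrow s,\ C(x)\cap R=\varnothing],\qquad
\varphi(x)=16\Pr[x\Rightarrow R]+\sum_{s\in S}a_sM(x,s).$$
We choose the weights by analogy with the equilibrium measure of a set for a Markov chain.

**Lemma 3.** *There is $a\in[0,2]^S$ such that $\varphi(s)\ge1$ for all $s\in S$, with equality whenever $a_s>0$.*

**Proof.** A live path of depth at most $K$ is kept with probability at least $(1-1/K)^K\ge1/4$. If $M(s,s)<1/2$, then by Lemma 1 the cluster $C(s)$ is shallow and meets $R$ with probability at least $1/4$. Thus $16\Pr[s\Rightarrow R]\ge1$, and we set $a_s=0$.

On the remaining coordinates, consider the map
$$a_s\mapsto\frac1{M(s,s)}\max\Big\{0,\ 1-16\Pr[s\Rightarrow R]-\sum_{s'\ne s}a_{s'}M(s,s')\Big\}.$$
It is continuous and takes values in $[0,2]$. Brouwer's theorem gives a fixed point, which has the required properties. □

Fix these weights, and write $a(X)=\sum_{s\in X\cap S}a_s$.

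For a set $H$ of nodes and $x\notin H$, let $C^H(x)$ be the cluster of $x$ in $G-H$. For $y\in H$, let $\pi^H(x,y)$ be the probability that some kept path from $x$ to $y$ meets $H$ only at $y$. Put $\rho^H(x)=\sum_{y\in H}\pi^H(x,y)$.

Consider the substochastic Markov chain whose transition probabilities are the probabilities that the arcs are live and kept. By a union bound over paths, $\rho^H(x)$ is at most the probability that this chain hits $H$ from $x$. Hence $\rho^H(x)\le1$. If $x$ is a branching node, or leads through relays outside $H$ to a branching node outside $H$, the same argument gives
$$\rho^H(x)\le1-1/K.\tag{11}$$

Finally, define
$$z^H(x)=16\Pr[C^H(x)\cap R\neq\varnothing]+\mathbb E\big[a(C^H(x))\,\mathbf 1\{C^H(x)\cap R=\varnothing\}\big].$$

**Lemma 4.** *For every $H$, $x\notin H$ and $s\in S$,*
$$M(x,s)\le\Pr[s\in C^H(x),\ C^H(x)\cap R=\varnothing]+\sum_{y\in H}\pi^H(x,y)M(y,s),\tag{12}$$
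$$\varphi(x)\le z^H(x)+\sum_{y\in H}\pi^H(x,y)\varphi(y).\tag{13}$$

**Proof.** Each arc independently has one of three states: not live, live but not kept, or kept. Suppose that $C(x)$ misses $R$, and take a simple kept path from $x$ to $s$. If it avoids $H$, the first event on the right of (12) occurs.

Otherwise, split the path at its first node $y\in H$. The first part certifies the event defining $\pi^H(x,y)$. The second part, together with all arcs that are not live, certifies the event defining $M(y,s)$. These certificates are disjoint, so Reimer's inequality and a union bound give (12).

Splitting a kept path from $x$ to $R$ in the same way gives
$$\Pr[x\Rightarrow R]\le\Pr[C^H(x)\cap R\ne\varnothing]+\sum_{y\in H}\pi^H(x,y)\Pr[y\Rightarrow R].$$
Equation (13) is a weighted sum of these inequalities. □

### 4.3. Marginal spread over vulnerable nodes

**Proof of (9).** Let $H=\{s:a_s>0\}$ and fix $v\in\mathcal V$. Let $Z$ be the number of nodes $y\in H$ reachable from $v$ by a kept path that meets $H$ only at $y$. For $s\in H$ the first term on the right of (12) vanishes. By Lemma 3,
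$$\sum_sa_sM(v,s)\le\sum_{y\in H}\pi^H(v,y)\varphi(y)=\mathbb E[Z].\tag{14}$$

Start with the frontier $F=\{v\}$. While $F$ contains a node outside $H$, remove such a node and insert the previously unseen heads of its kept arcs. At the end, $|F|=Z$.

Processing a relay does not increase $|F|$. Processing a branching node increases $|F|$ by at most $\xi-1$, where $\xi$ is a sum of independent Bernoulli variables with total mean at most $1-1/K$. Moreover,
$$\mathbb E[e^{\xi/K}]\le\exp\big((1-1/K)(e^{1/K}-1)\big)\le e^{1/K}.$$
Thus $e^{|F|/K}$ is a supermartingale, and $\mathbb E[e^{Z/K}]\le e^{1/K}$.

Put $T=2K\ln K$. Using $\max\{x,0\}\le e^{x-1}$, we obtain
$$\mathbb E[Z]\le T\Pr[Z\ge1]+K\,\mathbb E\big[e^{(Z-T)/K-1}\big]\le2K\ln K\cdot P_S(v)+\frac1K.\tag{15}$$

The contribution of $v$ to $g_K(R|s)$ is the probability that $C(v)$ is shallow, contains $s$ and misses $R$. Given this event, $v\Rightarrow s$ has probability at least $1/4$. The contribution is therefore at most $4M(v,s)$. Summing (14) and (15) over $v$ proves (9). □

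### 4.4. Marginal spread over non-vulnerable nodes

Every node of $S$ has $\varphi\ge1$, so one expects a cluster that reaches $S$ to collect substantial weight. The difficulty is that, in a graph with cycles, the value $\varphi(s)$ may come from arcs that have already been found not to be live. We show that every increase in the largest value of $\varphi$ seen so far is paid for by collected weight, up to a factor $O(\ln K)$.

**Proof of (10).** Fix $u\in\mathcal N$ and explore $C(u)$ by depth-first search. Arcs are examined one at a time, and a new head of a live arc is visited immediately. When $x$ is visited, let $H_x$ be the set of previously visited nodes. Let $\mathbb E_x$ and $\Pr_x$ denote conditioning on the search so far. Only arcs leaving $H_x$ have been examined, and the search subtree of $x$ will be $D_x=C^{H_x}(x)$.

A visited node is *safe* if, at its visit and at all earlier visits, the conditional probability that $C(u)$ meets $R$ is at most $1/2$. Safe nodes do not belong to $R$. By Doob's maximal inequality, all visited nodes are safe with probability at least $1-2P_R(u)$.

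Define
$$Y_x=16\cdot\mathbf 1\{\text{the first visited node of }R\text{ lies in }D_x\}+a(D_x)\,\mathbf 1\{C(u)\cap R=\varnothing\}.$$
If $x'\in D_x$, then $Y_{x'}\le Y_x$. The sum of $Y_x$ over disjoint subtrees is at most $Y_u$.

*Step 1: the value of a safe subtree.* We claim that every safe $x$ satisfies
$$z^{H_x}(x)\le2\,\mathbb E_x[Y_x].\tag{16}$$
Since $H_x$ misses $R$, the first term of $Y_x$ has conditional expectation equal to the first term of $z^{H_x}(x)$.

For the second term, let $W$ be the set of heads, outside $H_x$, of the live unexamined arcs leaving $H_x$. Given the search so far, $W$ is independent of $D_x$. The part of $C(u)$ outside $H_x\cup D_x$ is the set reachable from $W\setminus D_x$ in $G-H_x-D_x$.

Conditioning on $D_x$ gives no information about arcs of this smaller graph. That part is therefore stochastically contained in the set reachable from $W$ in $G-H_x$, without conditioning on $D_x$. The latter set is a subset of $C(u)$, so by safety it misses $R$ with probability at least $1/2$. Consequently, given any value of $D_x$ that misses $R$, the whole cluster misses $R$ with probability at least $1/2$. This proves (16).

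*Step 2: leaders.* Put $m_x=\max\big(\{1/2\}\cup\{\varphi(y):y\in H_x\}\big)$. A visited node $t$ is a *leader* if it is safe, $\varphi(t)>m_t$, and none of its proper ancestors in the search tree is a leader. This is determined when $t$ is visited, and the subtrees of leaders are disjoint. The *progress* of a leader $t$ is
$$\Delta_t=\varphi(t)-m_t+\min\Big\{\frac12,\ \max_{x\in D_t\text{ safe}}\varphi(x)-\varphi(t)\Big\}.$$
Suppose that $C(u)$ meets $S$ and all visited nodes are safe. By Lemma 3, the running maximum of $\varphi$, started at $1/2$ and capped at $1$, reaches $1$. Each increase occurs in the subtree of a leader $t$, and the total increase within that subtree is at most $\Delta_t$. Hence
$$\mathbb E\Big[\sum_{t\text{ leader}}\Delta_t\Big]\ge\frac{P_S(u)-2P_R(u)}2.\tag{17}$$

*Step 3: the rise within one subtree.* Condition on the search up to the visit of a leader $t$. Write $\rho=\rho^{H_t}(t)$ and $\bar Y=\mathbb E_t[Y_t]$. By (13) and (16), $\varphi(t)\le2\bar Y+\rho m_t$. Since $m_t\ge1/2$,
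$$\varphi(t)-m_t+\frac{1-\rho}2\le2\bar Y.\tag{18}$$

For $d>0$, let $t'$ be the first visited node of $D_t$ with $\varphi(t')\ge\varphi(t)+d$. Let $\mathcal E_d$ be the event that $t'$ exists and is safe. On this event, put
$$\rho'=\sum_{y\in H_{t'}\setminus H_t}\pi^{H_{t'}}(t',y).$$
We have $\varphi\le\varphi(t)$ on $H_t$ and $\varphi\le\varphi(t')$ on $H_{t'}\setminus H_t$. Thus (13) and (16) give
$$\varphi(t')\le2\,\mathbb E_{t'}[Y_{t'}]+\rho'\varphi(t')+(1-\rho')\varphi(t),$$
and therefore
$$1\le\rho'+\frac2d\,\mathbb E_{t'}[Y_{t'}].\tag{19}$$

To bound $\rho'$, count the live arcs with tails in $D_t$. Whether a node belongs to $D_t$ is independent of its outgoing arcs, so their expected number is at most $\mathbb E_t|D_t|$. Exactly $|D_t|-1$ of them are tree arcs. The expected number of the others is therefore at most $1$.

These other arcs include two disjoint families. The first consists of the arcs into $H_t$, whose expected number is at least $\rho$. The second consists, on $\mathcal E_d$, of the arcs from $D_{t'}$ into $H_{t'}\setminus H_t$, whose expected number at the visit of $t'$ is at least $\rho'$. Hence $\mathbb E_t[\rho'\mathbf 1_{\mathcal E_d}]\le1-\rho$. Taking expectations in (19) on $\mathcal E_d$, and using $Y_{t'}\le Y_t$, gives
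$$\Pr\nolimits_t[\mathcal E_d]\le1-\rho+\frac{2\bar Y}d.\tag{20}$$

*Step 4: summation.* If $D_t$ consists only of relays, it is a deterministic path. Along an arc leaving a relay outside $R$, the value of $\varphi$ cannot increase. In this case no event $\mathcal E_d$ occurs. Otherwise, (11) gives $1/K\le1-\rho$. In both cases $\int_0^{1/K}\Pr_t[\mathcal E_d]\,\mathrm dd\le1-\rho$. Therefore
$$\begin{aligned}
\mathbb E_t[\Delta_t]&=\varphi(t)-m_t+\int_0^{1/2}\Pr\nolimits_t[\mathcal E_d]\,\mathrm dd\\
&\le\varphi(t)-m_t+\tfrac32(1-\rho)+2\bar Y\ln K\\
&\le(6+2\ln K)\bar Y\ \le\ 5\bar Y\ln K.
\end{aligned}$$
The three inequalities use (20), (18) and $K\ge16$, respectively.

Sum over the leaders and take expectations. Since their subtrees are disjoint, (17) yields
$$\frac{P_S(u)-2P_R(u)}{10\ln K}\le\mathbb E[Y_u]=16P_R(u)+\sum_{s\in S}a_s\big(P_{R\cup\{s\}}(u)-P_R(u)\big).$$
Summing over $u\in\mathcal N$ proves (10) and completes the proof of Lemma 2. □

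### 4.5. Approximation guarantee

**Theorem 2.** *On every weighted cascade, TG runs in time polynomial in $n$ and $1/c$. With probability at least $1-2^{-n}$, it returns a feasible set $R$ with*
$$ASR(R,c)\ge\Omega\Big(\frac1{\sqrt L\,\log^2(2L)}\Big)\cdot ASR(S^*,c),\qquad L=\frac{\nu+c}{\sigma_{\mathcal V}(S^*)+c}.$$
*The implied constant is absolute.*

**Proof.** We first show that some candidate is good. Let $F=\sigma_{\mathcal N}(S^*)$. If $F\le c$, then $ASR(S^*,c)\le2$ and the empty set suffices. Assume $F>c$, so that also $F\ge1$.

Take the power of two $K$ with $16\sqrt L\le K<32\sqrt L$, and put
$$A=10\ln K,\qquad B=8K\ln K\cdot\sigma_{\mathcal V}(S^*)+\frac{4\nu}K+c.$$
Take the power of two $\lambda$ with $F/(8AB)<\lambda\le F/(4AB)$. Both $\lambda$ and $1/\lambda$ are polynomially bounded in $n$ and $1/c$, so this value is tried for a suitable $J=O(\log(n+1/c))$. Let $h=\sigma_{\mathcal N}-\lambda g_K$.

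By Hoeffding's inequality and a union bound over all subsets, polynomially many samples ensure the following with probability at least $1-2^{-n}$. Every value of $h$ is estimated within $\zeta=1/(64Ak)$, and every value of $\sigma_{\mathcal N}$ and $\sigma_{\mathcal V}$ is estimated within $c/2$. Shallowness in a sampled graph is tested by a shortest-path computation.

Consider a step in which $\sigma_{\mathcal N}(R)\le F/(34A)$. Lemma 2 with $S=S^*$ gives
$$\sum_sa_s\,h(R|s)\ge\frac FA-\frac F{2A}-\lambda B\ge\frac F{4A}.$$
Since $\sum_sa_s\le2k$, some node has gain at least $F/(8Ak)\ge8\zeta$. The algorithm therefore adds a node whose true gain is at least $F/(8Ak)-4\zeta\ge F/(16Ak)$.

If this applies in all $k$ steps, the final set has $\sigma_{\mathcal N}(R)\ge h(R)\ge F/(16A)$. By monotonicity of $\sigma_{\mathcal N}$, in every case the final set satisfies
$$\sigma_{\mathcal N}(R)\ge\frac F{34A}.\tag{21}$$

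Only nodes with positive estimated gain are added, so $h(R)\ge-\zeta$. Together with (21), this gives $\lambda g_K(R)\le2\sigma_{\mathcal N}(R)$. By (8) and (21),
$$\sigma_{\mathcal V}(R)+c\le g_K(R)+B\le(16+34)\frac{AB}F\,\sigma_{\mathcal N}(R).$$
Thus $ASR(R,c)\ge F/(50AB)$, whereas $ASR(S^*,c)\le2F/(\sigma_{\mathcal V}(S^*)+c)$. The loss is at most
$$\frac{100AB}{\sigma_{\mathcal V}(S^*)+c}\le100A\Big(8K\ln K+\frac{4L}K\Big)=O\big(\sqrt L\log^2(2L)\big).$$
Every *ASR* value is estimated within a factor $3$, so Step 9 of the algorithm loses at most another factor $9$. □

## 5. Hardness for weighted cascades

The reduction in Section 3 uses labels that are activated by any one of many sources. Such nodes do not exist in a weighted cascade. We replace them by gadgets whose response stops growing, up to a constant factor, once a small fraction of their inputs is active.

A *saturator* of length $T\ge2$ and width $W$ has a set of inputs, $T-1$ inner layers of $W$ nodes each, and a final layer of outputs. All edges from the inputs to the first layer, and from each layer to the next, are present and have weighted cascade probabilities.

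**Lemma 5.** *Suppose that a fraction $x>0$ of the inputs of a saturator is active, no other node of it is a seed, and $T/\sqrt W\le\frac16\min\{x,1/T\}$. Then each output is activated with probability between $\frac13\min\{x,1/T\}$ and $3/T$.*

**Proof.** Let $\psi(t)=1-e^{-t}$. This function is increasing and $1$-Lipschitz on $[0,1]$, and
$$\frac12\le\frac1{\psi(t)}-\frac1t\le1\qquad(t>0).\tag{22}$$
Nodes in the first layer are activated independently with a common probability $x'\in[\psi(x),1]$.

Let $X_i$ be the active fraction of inner layer $i$. Given $X_i$, nodes in the next layer are activated independently with probability $1-(1-1/W)^{WX_i}$, which is within $1/W$ of $\psi(X_i)$. An average of $W$ independent Bernoulli variables has standard deviation at most $1/(2\sqrt W)$. Each layer therefore adds at most $1/\sqrt W$ to the expected absolute error. It follows that the output probability is within $T/\sqrt W$ of the iterate $\psi^{(T-1)}(x')$. By (22),
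$$\frac12\min\{x,1/T\}\le\frac1{1/x+T}\le\psi^{(T-1)}(x')\le\frac2T.$$
The assumed bound on $T/\sqrt W$ gives the statement. □

**Theorem 3.** *For every $\varepsilon>0$ there are arbitrarily large constants $\nu$ for which the following holds. Unless P = NP, no polynomial-time algorithm achieves the ratio $\nu^{-1/2+\varepsilon}$ for ASR-MAX on acyclic weighted cascades with $\nu$ vulnerable nodes and $c=1$. Unless NP = RP, no randomized polynomial-time algorithm does so with constant probability.*

**Proof.** Apply Proposition 3 with a large $q\ge4$, $\eta=1/q$, and a large alphabet size $r$. Set
$$T=\lceil4r^{1+\eta}\rceil,\qquad\ell=\tfrac12r^{1-3/q},\qquad\nu=rT.$$

*Preprocessing.* If the constraints have more than $r^{1+\eta}$ satisfying assignments on average, a random assignment exceeds the soundness bound, and we answer that the value is high. Otherwise, at most a quarter of the constraints have more than $T$ satisfying assignments. Replace these by unsatisfiable constraints on the same variables. The value is now either at least $1/2$ or at most $r^{-(q-1-\eta)}$.

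*Construction.* Create a source $(C,\alpha)$ for every constraint $C$ and satisfying assignment $\alpha$ of $C$. Add the following saturators, all of length $T$ and width $W=(6mT^2)^2$:

- for each constraint $C$, one whose inputs are the sources of $C$ and which has $Q$ outputs;
- for each variable $y$ and symbol $b$, one whose inputs are the sources assigning $b$ to $y$ and which has $d_y$ outputs.

Add $\nu$ vulnerable nodes. Each has as in-neighbors all $qmr$ outputs of the saturators of the second kind. All other nodes are non-vulnerable. There are at most $mT$ sources, so the width condition of Lemma 5 holds whenever a saturator has an active input.

Set $k=m$ and $B=mQ/T$. Choose a polynomially bounded $Q$ so that the number of nodes other than constraint outputs, plus $m+1$, is at most $B/r$.

*A computable upper bound.* For a feasible $S$, let $\tau$ be the fraction of constraints with a source in $S$. Let $x_{y,b}$ be the fraction of inputs of the saturator $(y,b)$ that belong to $S$, or $0$ if it has no inputs.

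By a union bound over paths, a seed in an inner layer activates a given output with probability at most $1/W$. Such seeds activate at most $mQ/W\le B/r$ constraint outputs in expectation. Lemma 5 and subadditivity give $\sigma_{\mathcal N}(S)+1\le B(3\tau+2/r)$.

A vulnerable node with an active fraction $t$ of in-neighbors is activated with probability between $t/2$ and $t$. By Lemma 5 and monotonicity,
$$\sigma_{\mathcal V}(S)\ge\Gamma(S):=\frac T{6qm}\sum_{y,b}d_y\min\{x_{y,b},1/T\}.$$
Thus
$$ASR(S,c)\le\Phi(S):=\frac{B(3\tau+2/r)}{\Gamma(S)+1},\tag{23}$$
and $\Phi(S)$ is computable in polynomial time.

*High value.* Take an assignment satisfying at least half of the constraints, and select the corresponding sources. Each constraint has at most $T$ sources, so Lemma 5 gives non-vulnerable spread at least $(m/2)Q/(3T)=B/6$. At most one saturator per variable has an active input. Each vulnerable node is therefore activated with probability at most $3/(rT)$, and the vulnerable spread is at most $3$. Hence
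$$ASR(S^*,c)\ge B/24.\tag{24}$$

*Low value.* Given a feasible $S$, choose one of its sources for each of the $\tau m$ constraints that have one. Let $j_{y,b}$ be the number of chosen sources assigning $b$ to $y$, and let $n_{y,b}$ be the number of all sources doing so. Call $(y,b)$ *popular* if
$$j_{y,b}>d_y/\ell\quad\text{or}\quad n_{y,b}>Td_y/\ell.$$
Since $\sum_bj_{y,b}\le d_y$ and $\sum_bn_{y,b}\le Td_y$, every variable has at most $2\ell$ popular symbols.

Assign each variable a uniform popular symbol, if it has one. A constraint whose chosen source uses only popular pairs is satisfied with probability at least $(2\ell)^{-q}$. The fraction of such constraints is therefore at most $(2\ell)^qr^{-(q-1-\eta)}\le1/r$. Consequently, the sum of $j_{y,b}$ over unpopular pairs is at least $\tau'm$, where $\tau'=\max\{\tau-1/r,0\}$.

For an unpopular pair, the number $j_{y,b}\ell/(Td_y)$ is at most both $x_{y,b}$ and $1/T$. It follows that $\Gamma(S)\ge\tau'\ell/(6q)$, and
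$$\Phi(S)\le B\cdot\frac{3\tau'+5/r}{\tau'\ell/(6q)+1}\le B\max\Big\{\frac{18q}\ell,\frac5r\Big\}=\frac{18qB}\ell.\tag{25}$$

*Conclusion.* By (23)–(25), an algorithm with ratio greater than $432q/\ell$ distinguishes the two cases: we test whether its output has $\Phi(S)>18qB/\ell$. This test never accepts an instance of low value. Finally,
$$\frac{432q}\ell=864q\,r^{-1+3/q}\qquad\text{and}\qquad\nu=\Theta(r^{2+1/q}).$$
Choosing first $q$ and then $r$ sufficiently large gives $432q/\ell<\nu^{-1/2+\varepsilon}$. □

Since $L\le\nu+1$ when $c=1$, the exponent of $L$ in Theorem 2 cannot be reduced unless NP = RP.

## 6. Related work

The closest work is [1], which introduced *ASR*-MAX and proved the guarantee studied here. We know of no earlier improvement in its dependence on the number of vulnerable nodes. Sigalas et al. [15] recently studied a deterministic domination version of *ASR*. They proved NP-hardness and gave an $\Omega(k/n)$ approximation for bounded-degree graphs. Other formulations maximize the difference between the two spreads [17], or bound the spread over non-targets [18].

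For ratios of general monotone submodular functions, Bai et al. [16] gave guarantees that depend on curvature or on the size of the ground set, without a cardinality constraint. The square root in Theorem 2 is of a different parameter: $L$ is bounded in terms of $\nu$ and $c$ alone. Our lower bounds concern explicitly given networks and do not restrict algorithms to oracle access.

Charging for the labels used by a CSP solution is a standard way to prove hardness for Red-Blue Set Cover and related problems [11,12]. Such reductions already give large gaps for ratios of coverage functions. Theorem 1 combines this idea with Feige's coverage gap [5,6] and with saturation of the vulnerable nodes, which yields the exact threshold. Paying in advance for a small exceptional part of the cost, as in (8), also has a precedent in algorithms for Red-Blue Set Cover [13,14]. The guarantee in [14] grows as the cube root of the number of sets, up to logarithmic factors.

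Inequality (10) resembles the gluing inequalities proposed by Kozma and Nitzan [19] for undirected percolation, which compare reaching an intermediate set with reaching a target beyond it. Our inequality allows a logarithmic loss and relies on the outgoing arc probabilities summing to at most $1$. Its proof does not use their inequalities.

## 7. Concluding remarks

Unless P = NP, the guarantee $(1-1/e)/L$ of Chen et al. is optimal for arbitrary independent cascades. For the weighted cascades used in their experiments, *TG* replaces $L$ by $\sqrt L$ up to logarithmic factors, and this exponent is optimal unless NP = RP.

Our results are worst-case statements. We have not optimized the constants of *TG* or evaluated it experimentally, and its proved guarantee exceeds that of [1] only for large $L$. It remains open whether the logarithmic factors in Theorem 2 are necessary, and whether Theorem 3 extends to $\nu$ polynomial in $n$.
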